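# Sharp Minorisation Bounds for Pseudo-Small Sets

Claude

*Autonomous unpublished manuscript*

Roberts and Rosenthal (2001) proved that pseudo-small sets of $\phi$-irreducible, aperiodic Markov chains on countably generated spaces are small, with no control of the resulting constants. We obtain explicit constants in terms of the expected number of visits to the set, without any of these three assumptions. In particular, a measurable $(n_0,\epsilon)$-pseudo-small set of stationary probability $p>0$ is $(nn_0,\epsilon/2)$-small once $n\ge 196\log(e/p)/(\epsilon p)$. At the cost of a larger numerical factor, $1/2$ may be replaced by any number below $1$. For $\epsilon\le1/2$ and $p\le1/600$ this order of $n$ is best possible, logarithm included, even if only a positive minorisation constant is required. We also show that, on any measurable space, if all two-point sets are small then so are all pseudo-small sets.

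**Keywords.** Small set, pseudo-small set, minorisation condition, Dobrushin condition, entropy, filling scheme.

## 1. Introduction.

A set $S$ of states of a Markov chain is *small* if the laws $P^{n_0}(x,\cdot)$, $x\in S$, all dominate one measure of mass $\epsilon>0$. This condition underlies regeneration (Athreya and Ney, 1978) and exact sampling on continuous spaces (Murdoch and Green, 1998). It is often easier to check that $S$ is *pseudo-small*, meaning that any two of these laws overlap by $\epsilon$ (Roberts and Rosenthal, 1996). Such sets are also known as Doeblin sets, or as sets satisfying a local Dobrushin condition; see Douc, Moulines, Priouret and Soulier (2018, Chapter 18), and Oberdörster (2026) for a recent application.

The two notions were compared by Roberts and Rosenthal (2001), cited below as [RR]. Their Theorem 12 says that pseudo-small sets are small, provided the chain is $\phi$-irreducible and aperiodic and the $\sigma$-algebra is countably generated. The proof passes through the existence theorem for small sets (Jain and Jamison, 1967; Orey, 1971), so it bounds neither the new number of steps nor the new mass.

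Quantitative results are available in special cases. For reversible chains, Theorem 14 of [RR] gives a minorisation after $2n_0$ steps, with a constant proportional to $\epsilon^2\pi(S)$. When $S$ is the whole space the chain is uniformly ergodic, and Aldous, Lovász and Winkler (1997) compare mixing and minorisation parameters of such chains. For the whole of a finite space $\mathcal X$, the graph-theoretic work of Függer, Nowak and Winkler (2019) gives some minorisation after $O(\log\log|\mathcal X|)$ times as many steps. We know of no earlier bound for a general subset of a general chain.

Our main result (Theorem 5) is such a bound. Suppose $S$ is measurable and $(1,\epsilon)$-pseudo-small, and that from some initial distribution the chain makes $V>0$ visits to $S$, on average, before time $n$. Then the best $n$-step minorisation constant of $S$ is at least

$$\epsilon-7\sqrt{\frac{\epsilon\,\log(en/V)}{V}}\,.$$

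Nothing else is assumed about the chain or the space. For a set of stationary probability $p>0$ we may take $V=np$. Almost all of the pairwise overlap then becomes a common overlap after order $\log(e/p)/(\epsilon p)$ steps, however slowly the chain itself converges.

The proof adapts two classical tools. One is the filling scheme of Chacon and Ornstein (1960) and Rost (1971). The other is the use of entropy increments to compare the laws of a chain from different starting points, as in Kaimanovich and Vershik (1983) and Benjamini, Duminil-Copin, Kozma and Yadin (2015).

Section 2 fixes notation, and Section 3 proves the bound. Section 4 shows that the order $\log(e/p)/(\epsilon p)$ is optimal when $\epsilon\le1/2$ and $p\le1/600$, and that the power of $V$ is optimal too. Section 5 treats sets which need not be visited at all, and proves a qualitative result which strictly contains Theorem 12 of [RR].

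## 2. Definitions.

Throughout, $P$ is a Markov kernel on an arbitrary measurable space $\mathcal X$, and $\{X_j\}$ is the associated chain. For finite measures $\mu,\mu'$ we write $|\mu|=\mu(\mathcal X)$ and $\mu(f)=\int f\,d\mu$, and $\mu|_A$ is the restriction of $\mu$ to $A$. The largest measure below both $\mu$ and $\mu'$ is $\mu\wedge\mu'$, and $(\mu-\mu')^+=\mu-\mu\wedge\mu'$. Total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Partitions are always finite and measurable.

**Definition.** Let $n_0\ge1$ and $\epsilon>0$. A non-empty set $S$ is *$(n_0,\epsilon)$-small* if some probability measure $\nu$ satisfies $P^{n_0}(x,\cdot)\ge\epsilon\nu$ for all $x\in S$. It is *$(n_0,\epsilon)$-pseudo-small* if each pair $x,y\in S$ admits a probability measure $\nu_{xy}$ with

$$P^{n_0}(x,\cdot)\ge\epsilon\nu_{xy}\quad\text{and}\quad P^{n_0}(y,\cdot)\ge\epsilon\nu_{xy}\,.$$

It is *small* (or *pseudo-small*) if the relevant condition holds for some $n_0$ and $\epsilon$.

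We need no measurability of $\nu_{xy}$ in $(x,y)$. The best $n$-step constants are

$$\kappa_n(S)=\sup\{|\nu|\,;\ \nu\le P^n(x,\cdot)\text{ for all }x\in S\},\qquad \epsilon_n(S)=\inf_{x,y\in S}|P^n(x,\cdot)\wedge P^n(y,\cdot)|\,.$$

Clearly $\kappa_n(S)\le\epsilon_n(S)$. Both are non-decreasing in $n$, since $P$ preserves mass and order.

Our first lemma is the usual formula for the infimum of a family of measures. It lets us work without densities.

**Lemma 1.** *The supremum defining $\kappa_n(S)$ is attained, and*

$$\kappa_n(S)=\inf_{\mathcal A}\sum_{A\in\mathcal A}\inf_{x\in S}P^n(x,A),$$

*where $\mathcal A$ ranges over partitions of $\mathcal X$. Refining $\mathcal A$ does not increase the sum.*

**Proof.** The function $m(A)=\inf_{x\in S}P^n(x,A)$ is superadditive on disjoint sets, which gives the last assertion. Let $\nu(B)$ be the infimum of $\sum_A m(A)$ over partitions of $B$. Joining and refining partitions shows that $\nu$ is finitely additive. It lies below $P^n(x,\cdot)$ for each $x\in S$, so it is countably additive. Any measure below all the $P^n(x,\cdot)$ lies below $m$, and hence below $\nu$. ∎

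**Lemma 2.** *If $S$ is measurable and $(1,\epsilon)$-pseudo-small, then for all finite measures $\mu,\mu'$,*

$$|\mu P\wedge\mu'P|\ge\epsilon\min[\mu(S),\mu'(S)]\,.$$

**Proof.** By the Hahn decomposition, the left side equals $\mu P(A)+\mu'P(A^c)$ for some $A$. Let $a=\inf_{x\in S}P(x,A)$ and $b=\inf_{y\in S}P(y,A^c)$. Then the left side is at least $a\mu(S)+b\mu'(S)$, and pseudo-smallness gives $a+b\ge\epsilon$. ∎

## 3. Explicit smallness constants.

For the next two lemmas, fix a measurable $(1,\epsilon)$-pseudo-small set $S$, a probability measure $\alpha$, and $n\ge1$, such that

$$V=\sum_{j=0}^{n-1}\alpha P^j(S)>0\,.$$

In place of a stationary distribution we use the occupation measures

$$\rho_k=\frac1V\sum_{j=0}^{n+k-1}\alpha P^j,\qquad 0\le k\le n\,.$$

With $M=2n/V\ge2$, these satisfy

$$\rho_0\le\rho_k\le\rho_n,\qquad \rho_k(S)\ge1,\qquad |\rho_n|=M,\qquad \rho_kP\le\rho_{k+1}\ \ (k<n).\tag{1}$$

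Let $\sigma=\rho_0|_S$, which is a probability measure.

We first bound the part of $P^k(y,\cdot)$ which lies above $\rho_n$, for a typical $y\in S$.

**Lemma 3.** *For every partition $\mathcal A$ of $\mathcal X$, and $1\le k\le n$,*

$$\int\sigma(dy)\sum_{A\in\mathcal A}\big(P^k(y,A)-\rho_n(A)\big)^+\ \le\ 2\sqrt{\frac{n}{k\epsilon V}}\,.$$

**Proof.** Fix $y\in S$. For $0\le j\le k$, define the excess and deficit measures

$$e_j=\big(P^j(y,\cdot)-\rho_j\big)^+,\qquad f_j=\big(\rho_j-P^j(y,\cdot)\big)^+.$$

Since $\rho_j(S)\ge1$, we have $f_j(S)\ge e_j(S)$. For $j<k$, (1) gives $P^{j+1}(y,\cdot)-\rho_{j+1}\le e_jP-f_jP$. Taking positive parts,

$$e_{j+1}\le e_jP-(e_jP\wedge f_jP)\,.\tag{2}$$

By Lemma 2, $|e_{j+1}|\le|e_j|-\epsilon\,e_j(S)$. As $|e_0|\le1$, it follows that

$$\sum_{j=0}^{k-1}e_j(S)\le1/\epsilon\,.\tag{3}$$

Next we represent the excess as a killed chain. We have $e_0\le\delta_y$, and $e_j\le e_{j-1}P$ by (2). Let $w_0,\ldots,w_k$ be the corresponding Radon–Nikodym derivatives, with values in $[0,1]$, and put $W_j=w_0(X_0)\cdots w_j(X_j)$. By induction and the Markov property, $e_j(B)=\mathbf E_y[W_j\mathbf 1_B(X_j)]$ for all measurable $B$.

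Let $N=\sum_{j=0}^{k-1}\mathbf 1_S(X_j)$. Since $W_j$ is non-increasing in $j$, (3) gives $\mathbf E_y[W_kN]\le1/\epsilon$. For any $K>0$ we have $W_k\le W_kN/K+(1-N/K)^+$. Therefore

$$\sum_{A\in\mathcal A}\big(P^k(y,A)-\rho_n(A)\big)^+\le|e_k|=\mathbf E_y[W_k]\le\frac1{\epsilon K}+u(y),\tag{4}$$

where $u(z)=\mathbf 1_S(z)\,\mathbf E_z[(1-N/K)^+]$. The two ends of (4) are measurable in $y$, so it remains to bound $\sigma(u)$.

Consider the visits to $S$ at times $0,\ldots,k-1$. If the $\ell$-th of these, counting backwards, occurs at time $i$, then there are at least $\ell$ visits at times $i,\ldots,i+k-1$. Hence, by the Markov property, for every starting point $z$,

$$\sum_{i=0}^{k-1}P^iu(z)\le\sum_{\ell\ge1}(1-\ell/K)^+\le K/2\,.$$

Covering $\{0,\ldots,n-1\}$ by $\lceil n/k\rceil\le2n/k$ blocks of length $k$, we obtain

$$\sigma(u)=\frac1V\sum_{j=0}^{n-1}\alpha P^j(u)\le\frac{nK}{kV}\,.$$

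Now integrate (4) against $\sigma$, and choose $K=\sqrt{kV/(\epsilon n)}$. ∎

The second lemma turns the part of $P^k(y,\cdot)$ below $\rho_n$ into a lower bound which holds at *every* point of $S$. It uses an entropy which is made linear above the level $\rho_n$, so that the cost is only logarithmic in $M$.

**Lemma 4.** *Let $A$ be measurable, and put $r=\rho_n(A)$ and $g_k(x)=P^k(x,A)$. Then for every $\eta>0$,*

$$\sum_{k=1}^n\inf_{x\in S}g_k(x)\ \ge\ \epsilon(1-\eta)\sum_{k=1}^n\sigma(g_k\wedge r)-\frac{r(1+\log M)}{2\eta}\,.$$

**Proof.** We may assume $r>0$. Let $c=r/M$, and for $a\ge0$ define

$$\ell_t(a)=a\log(t/c)-t+c\quad(0<t\le r),\qquad \Phi(a)=\sup_{0<t\le r}\ell_t(a)\,.$$

For $a>0$ the supremum is attained at $t=a\wedge r$. The function $\Phi$ is convex and continuous, and since $\ell_c=0$,

$$0\le\Phi(a)\le c+a\log M\,.\tag{5}$$

Put $D_k=P(\Phi\circ g_{k-1})-\Phi\circ g_k$, which is non-negative by Jensen's inequality. By (1),

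$$\sigma(D_k)\le\rho_{n-k}(D_k)\le\rho_{n-k+1}(\Phi\circ g_{k-1})-\rho_{n-k}(\Phi\circ g_k)\,.$$

The right side telescopes. Since $g_0=\mathbf 1_A$, (5) yields

$$\sum_{k=1}^n\sigma(D_k)\le\rho_n(\Phi\circ\mathbf 1_A)\le cM+r\log M=r(1+\log M)\,.\tag{6}$$

Now let $x,y\in S$ with $g_k(y)>0$, and put $t=g_k(y)\wedge r$. The function $\ell_t$ is affine and agrees with $\Phi$ at $g_k(y)=Pg_{k-1}(y)$. Thus

$$D_k(y)=\int P(y,dz)\,(\Phi-\ell_t)(g_{k-1}(z))\ \ge\ \epsilon\int\nu_{xy}(dz)\,(\Phi-\ell_t)(g_{k-1}(z)),$$

because $\Phi-\ell_t\ge0$. Moreover,

$$(\Phi-\ell_t)(a)\ge\ell_{te^{-2\eta}}(a)-\ell_t(a)=t(1-e^{-2\eta})-2\eta a\ge2\eta\big[(1-\eta)t-a\big]\,.$$

Since $\epsilon\nu_{xy}\le P(x,\cdot)$, we also have $\epsilon\nu_{xy}(g_{k-1})\le g_k(x)$. Combining these three facts,

$$g_k(x)\ge\epsilon(1-\eta)\big(g_k(y)\wedge r\big)-\frac{D_k(y)}{2\eta}\,.$$

This holds trivially when $g_k(y)=0$. Take the infimum over $x\in S$, integrate over $y$ against $\sigma$, sum over $k$, and apply (6). ∎

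Together, the two lemmas give our main result.

**Theorem 5.** *Let $S$ be a measurable $(n_0,\epsilon)$-pseudo-small set for a Markov chain on an arbitrary measurable space. Let $\alpha$ be a probability measure, let $n\ge1$, and suppose that $V=\sum_{j=0}^{n-1}\alpha P^{jn_0}(S)>0$. Then*

$$\kappa_{nn_0}(S)\ \ge\ \epsilon-7\sqrt{\frac{\epsilon\,\log(en/V)}{V}}\,.\tag{7}$$

**Proof.** Replacing $P$ by $P^{n_0}$, we may assume $n_0=1$. Fix a partition $\mathcal A$, and let $F_k$ denote the left side in Lemma 3. Then

$$\sum_{A\in\mathcal A}\sigma\big(P^k(\cdot,A)\wedge\rho_n(A)\big)=1-F_k,\qquad \frac1n\sum_{k=1}^nF_k\le\frac4{\sqrt{\epsilon V}}\,,$$

the latter because $\sum_{k\le n}k^{-1/2}\le2\sqrt n$.

Sum Lemma 4 over $A\in\mathcal A$ and divide by $n$. Using $\sum_A\rho_n(A)=2n/V$ and $(1-\eta)(1-F_k)\ge1-\eta-F_k$, we find

$$\frac1n\sum_{k=1}^n\sum_{A\in\mathcal A}\inf_{x\in S}P^k(x,A)\ \ge\ \epsilon-4\sqrt{\frac\epsilon V}-\epsilon\eta-\frac{1+\log M}{\eta V}\,.$$

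By Lemma 1, and by passing to common refinements, the infimum of the left side over $\mathcal A$ is $n^{-1}\sum_{k=1}^n\kappa_k(S)$. This is at most $\kappa_n(S)$. Optimising over $\eta>0$ gives

$$\kappa_n(S)\ge\epsilon-\Big(4+2\sqrt{1+\log M}\Big)\sqrt{\epsilon/V}\,.$$

Finally, $L=\log(en/V)\ge1$, and $1+\log M=L+\log2\le(1+\log2)L$. Since $4+2\sqrt{1+\log2}<7$, (7) follows. ∎

**Corollary 6.** *Let $S$ be measurable and $(n_0,\epsilon)$-pseudo-small, and suppose $\pi(S)\ge p>0$ for some stationary distribution $\pi$. Then for $0<\eta<1$, the set $S$ is $(nn_0,(1-\eta)\epsilon)$-small whenever*

$$n\ \ge\ \frac{49\,\log(e/p)}{\eta^2\,\epsilon\,p}\,.$$

*Furthermore, $\lim_n\kappa_n(S)=\lim_n\epsilon_n(S)$.*

**Proof.** Take $\alpha=\pi$ in Theorem 5, so that $V\ge np$. This gives the first assertion. It follows that $\lim_n\kappa_n(S)\ge\epsilon_m(S)$ for every $m$, which together with $\kappa_n\le\epsilon_n$ gives the second. ∎

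Under the drift condition of Proposition 2 of [RR], the drift parameters disappear from the bound altogether.

**Corollary 7.** *Suppose the chain has a stationary distribution $\pi$, and that $P^mU\le\lambda U+\Lambda$ for some measurable $U:\mathcal X\to[0,\infty)$, $m\ge1$, $0\le\lambda<1$ and $0\le\Lambda<\infty$. If $d>2\Lambda/(1-\lambda)$ and $S=\{U\le d\}$ is $(n_0,\epsilon)$-pseudo-small, then $S$ is $(nn_0,\epsilon/2)$-small for all $n\ge664/\epsilon$.*

**Proof.** By stationarity and Jensen's inequality,

$$\pi(U\wedge K)\le\pi\big([\lambda^jU+\Lambda/(1-\lambda)]\wedge K\big)\,.$$

Letting $j\to\infty$ and then $K\to\infty$ gives $\pi(U)\le\Lambda/(1-\lambda)$. Hence $\pi(S)\ge1/2$ by Markov's inequality. Apply Corollary 6 with $p=\eta=1/2$. ∎

**Remarks.**

(i) By (7), a measurable $(1,\epsilon)$-pseudo-small set which is *not* small receives at most $49\log(en)/\epsilon$ expected visits before time $n$, from any starting point.

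(ii) If $S=\mathcal X$ then $V=n$. So a pseudo-small state space is always small, and the chain is then $\phi$-irreducible. This is the extension anticipated in the remark after Theorem 18 of [RR]. On countably generated spaces, it also follows from the standard theory of uniform ergodicity (Meyn and Tweedie, 1993, Chapter 16).

## 4. Examples.

Both of our examples are built from *loops* attached to a state $o$. A loop of length $L\ge2$ consists of $L-1$ states of its own, which the chain traverses deterministically before returning to $o$. To *enter* a loop is to move to its first state.

**Example #1: The number of steps.**

The factor $\log(e/p)$ in Corollary 6 cannot be removed. The obstruction is arithmetic: the time at which the chain is at $o$ can reveal which loops it has used. To arrange this we take loop lengths with distinct short sums, as in the Sidon-type sets of Bose and Chowla (1962), though here a random choice suffices.

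**Proposition 8.** *Let $0<\epsilon\le1/2$ and $0<p\le1/600$. There is a finite, $\phi$-irreducible, aperiodic chain with stationary distribution $\pi$, and a $(1,\epsilon)$-pseudo-small set $S$ with $\pi(S)\ge p$, such that*

$$\kappa_n(S)=0\qquad\text{for all }\ 1\le n\le\frac{\log(e/p)}{60\,\epsilon\,p}\,.$$

**Proof.** By Bertrand's postulate, choose a prime $s$ with $1/(6p)<s\le1/(3p)$. Then $s>100$, and $h=\lfloor\log s/\log100\rfloor$ satisfies $1\le h<s$.

Let $\mathcal V$ be the set of vectors of $3h$ non-negative integers with sum at most $h$. It has $\binom{4h}{h}\le(256/27)^h<10^h$ elements, and hence fewer than $s$ pairs of distinct elements. If $r_1,\ldots,r_{3h}$ are independent uniform residues modulo $s$, then two given distinct vectors $v\in\mathcal V$ give the same value of $\sum_iv_ir_i$ with probability $1/s$. We may therefore fix the $r_i$ so that

$$v\mapsto\sum_iv_ir_i \bmod s\quad\text{is one-to-one on }\mathcal V.\tag{8}$$

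Attach to $o$ one short loop of length $s$, and $3h$ long loops with lengths $L_i\equiv r_i\pmod s$, where $s/\epsilon\le L_i<s/\epsilon+s$. From $o$, the chain enters each long loop with probability $\epsilon/(2h)$, and the short loop with probability $1-3\epsilon/2$.

For each $I\subseteq\{1,\ldots,3h\}$ with $|I|=2h$, add a state $x_I$. From $x_I$, the chain enters each long loop $i\in I$ with probability $1/(2h)$. Let $S$ consist of $o$ and all the $x_I$.

The transition laws from $o$ and $x_I$ overlap by $\epsilon$. Those from $x_I$ and $x_J$ overlap by $|I\cap J|/(2h)\ge1/2$. So $S$ is $(1,\epsilon)$-pseudo-small.

Every state leads to $o$, so the chain is $\delta_o$-irreducible. It is aperiodic because (8) forces $r_1\ne0$, whence $\gcd(s,L_1)=1$. The mean return time to $o$ is at most $s+(3\epsilon/2)(s/\epsilon)=5s/2$, so $\pi(S)\ge2/(5s)>p$.

Now let $1\le n<(h+1)s/\epsilon$, and suppose that $\kappa_n(S)>0$. Then some state $z$ can be reached in exactly $n$ steps from every $x_I$. Say $z$ lies $j$ steps along a loop, with $j=0$ if $z=o$. Necessarily $n\ge j$. If $n=j$, then $z$ lies on a long loop whose index belongs to every $I$, which is impossible.

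So $n>j$, and from every $x_I$ there is a path to $o$ of length $n-j$. Let $v_i$ be the number of times such a path uses long loop $i$. Since $n<(h+1)s/\epsilon$, we have $v\in\mathcal V$. Also $\sum_iv_ir_i\equiv n-j\pmod s$. By (8), the vector $v$ is the same for all $I$. It has at most $h$ non-zero entries, so some $I$ avoids them all. But a path from $x_I$ begins with a loop in $I$, a contradiction.

Finally, $p\le1/600$ gives $\log s>\log(1/(6p))\ge\frac12\log(e/p)$. Hence

$$\frac{(h+1)s}{\epsilon}>\frac{s\log s}{\epsilon\log100}>\frac{\log(e/p)}{60\,\epsilon\,p}\,.\qquad∎$$

Thus, in this range of $\epsilon$ and $p$, reaching the constant $\epsilon/2$ takes the same worst-case order of time as reaching any positive constant. Letting $p\to0$ also shows that no bound in terms of $n_0$ and $\epsilon$ alone is possible, even under all the assumptions of Theorem 12 of [RR].

**Example #2: The size of the error term.**

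The next example shows that the power $V^{-1/2}$ in (7) is correct.

**Proposition 9.** *Let $\epsilon=1/2$, let $k\ge1$, and put $n=k(k+2)$. There is a finite chain with stationary distribution $\pi$, and a $(1,\epsilon)$-pseudo-small set $S$, such that $V=n\pi(S)$ lies in $[k,k+1]$ and*

$$\kappa_n(S)\le\epsilon-\tfrac12\sqrt{\epsilon/V}\,.$$

**Proof.** Attach to $o$ two loops, of lengths $k+1$ and $k+2$, each entered with probability $1/2$. Add states $x_1$ and $x_2$. From $x_i$ the chain enters loop $i$ with probability $1/2$. Otherwise it enters a separate path, the same for $x_1$ and $x_2$, which takes more than $n$ steps to reach $o$. Then $S=\{o,x_1,x_2\}$ is $(1,1/2)$-pseudo-small. Also $\pi(S)=1/(k+3/2)$, so $k\le V\le k+1$.

A measure below $P^n(o,\cdot)$ gives no mass to the separate path. So we need only consider the event, of probability $1/2$, that the chain from $x_i$ enters its loop. At time $n$ it has then completed exactly $k$ loops, and has gone $B$ further steps, where $B$ counts the shorter loops among those $k$. The value of $B$ is determined by $X_n$.

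From $x_2$, the conditional law of $B$ is $\mathrm{Bin}(k-1,1/2)$. From $x_1$, it is the same law shifted by $1$. By unimodality, the total variation distance between these is the largest binomial probability. This is at least $1/\sqrt{2k}$, by the standard bound $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$. Therefore

$$\kappa_n(S)\le\tfrac12\big(1-1/\sqrt{2k}\big)=\epsilon-\tfrac12\sqrt{\epsilon/k}\le\epsilon-\tfrac12\sqrt{\epsilon/V}\,.\qquad∎$$

## 5. Sets which are rarely visited.

Theorem 5 gives no information when $V$ is too small, whereas Theorem 12 of [RR] covers such sets. We now extend that qualitative statement as well. Its three assumptions will be replaced by

$$\text{every two-point subset of }\mathcal X\text{ is small.}\tag{9}$$

This condition was used by Kulik and Scheutzow (2015) to prove convergence to a stationary distribution. Here no stationary distribution is assumed.

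Given a probability measure $\mu$, call a measurable set $C$ *$\mu$-small* if there are $n\ge1$ and a non-zero finite measure $\nu$ with

$$\beta P^n\ge|\beta|\,\nu\qquad\text{for every measure }\beta\le\mu|_C\,.\tag{10}$$

The following observation is a variant of Lemma 11 of [RR].

**Lemma 10.** *Let $S$ be $(n_0,\epsilon)$-pseudo-small, let $x_0\in S$, and put $\mu=P^{n_0}(x_0,\cdot)$. If (10) holds and $\mu(C)\ge1-\eta$, then $\kappa_{n_0+n}(S)\ge(\epsilon-\eta)|\nu|$.*

**Proof.** For $x\in S$, the measure $\beta=\epsilon\nu_{x_0x}|_C$ lies below both $\mu|_C$ and $P^{n_0}(x,\cdot)$. Its mass is at least $\epsilon-\mu(C^c)\ge\epsilon-\eta$. Hence $P^{n_0+n}(x,\cdot)\ge\beta P^n\ge(\epsilon-\eta)\nu$. ∎

**Lemma 11.** *Assume (9). If $\mu,\mu'$ are non-zero finite measures, then $\mu P^n\wedge\mu'P^n\ne0$ for some $n\ge1$.*

**Proof.** Otherwise there are sets $A_n$ with $\mu P^n(A_n)=\mu'P^n(A_n^c)=0$ for all $n\ge1$. For $\mu$-almost every $x$ and $\mu'$-almost every $y$, we then have $P^n(x,A_n)=0$ and $P^n(y,A_n)=1$ for all $n\ge1$. Any such pair contradicts (9). ∎

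The next proof follows the two-step density construction of Jain and Jamison (1967) and Orey (1971). Since (10) ignores null sets, we can take densities on the product space, where countable generation is not needed.

**Lemma 12.** *Assume (9), and let $\mu$ be a probability measure. Then there are $\mu$-small sets of $\mu$-measure arbitrarily close to $1$.*

**Proof.** Let $\psi=\sum_{n\ge0}2^{-n-1}\mu P^n$. For $n\ge1$, take the density of the absolutely continuous part of $\psi(dx)P^n(x,dy)$ with respect to $\psi\otimes\psi$, and let $q_n(x,y)$ be the minimum of this density and $1$. For every finite measure $\beta\ll\psi$,

$$\beta P^n(dy)\ge\Big(\int\beta(dx)\,q_n(x,y)\Big)\psi(dy)\,.\tag{11}$$

Let $B$ be the set of $x$ such that $\int q_n(x,y)\psi(dy)=0$ for all $n\ge1$. We claim that $\psi(B)=0$. Indeed, each measure $\psi|_B(dx)P^n(x,dy)$ is carried by a $\psi\otimes\psi$-null set $E_n$. If $\psi(B)>0$, then Fubini's theorem gives $x\in B$ whose sections satisfy $P^n(x,(E_n)_x)=1$ and $\psi((E_n)_x)=0$ for all $n$. Since $\mu P^n\ll\psi$, this contradicts Lemma 11 for $\delta_x$ and $\mu$.

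Now let $R$ be measurable with $\mu(R)>0$. Applying the claim twice, we find $m,n\ge1$ such that

$$G(x,z)=\int q_m(x,y)\,q_n(y,z)\,\psi(dy)$$

is positive on a subset of $R\times\mathcal X$ of positive $\mu\otimes\psi$-measure.

The two functions $q_m,q_n$ are measurable for $\mathcal G\otimes\mathcal G$, for some countably generated sub-$\sigma$-algebra $\mathcal G$. Thus $G(x,z)$ is the inner product of $q_m(x,\cdot)$ and $q_n(\cdot,z)$ in the separable space $L^2(\mathcal G,\psi)$. The pairs of vectors with positive inner product are covered by countably many products of open balls, on each of which the inner product is bounded below by a positive constant. Preimages of balls under $x\mapsto q_m(x,\cdot)$ and $z\mapsto q_n(\cdot,z)$ are measurable, by Fubini's theorem.

Hence there are measurable sets $C\subseteq R$ and $D$, and $c>0$, with $\mu(C)\psi(D)>0$ and $G\ge c$ on $C\times D$. Two applications of (11) give $\beta P^{m+n}\ge c|\beta|\,\psi|_D$ for all $\beta\le\mu|_C$. So every set of positive $\mu$-measure contains a $\mu$-small set of positive measure.

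Next, the union of two $\mu$-small sets $C_1,C_2$ is $\mu$-small. To see this, apply powers of $P$ so that (10) holds for both with the same $n$, say with measures $\nu_1,\nu_2$. By Lemma 11, $\nu=\nu_1P^j\wedge\nu_2P^j\ne0$ for some $j$. Splitting $\beta$ over $C_1$ and $C_2\setminus C_1$ gives (10) for the union, with $n+j$ and $\nu$.

We can therefore choose increasing $\mu$-small sets $C_i$ whose measures tend to the supremum $a$ of the measures of all $\mu$-small sets. If $a<1$, the complement of $\bigcup_iC_i$ contains a $\mu$-small set $C$ of positive measure. Then $\mu(C_i\cup C)>a$ for large $i$, a contradiction. ∎

**Theorem 13.** *Let $S$ be $(n_0,\epsilon)$-pseudo-small for a Markov chain on an arbitrary measurable space.*

*(a) If every two-point subset of $\mathcal X$ is small, then $S$ is small.*

*(b) If $\|P^n(x,\cdot)-P^n(y,\cdot)\|\to0$ for all $x,y\in\mathcal X$, then $\lim_n\kappa_n(S)\ge\epsilon$.*

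**Proof.** Part (a) follows from Lemmas 10 and 12, with $\eta=\epsilon/2$.

For (b), let $\mu$ be any probability measure, and put $J_n(dx,dy)=\mu(dx)P^n(x,dy)$. For any sequence of product-measurable sets $E_n$, bounded convergence gives

$$J_n(E_n)-(\mu\otimes\mu P^n)(E_n)=\iint\mu(dx)\mu(dx')\big[P^n(x,(E_n)_x)-P^n(x',(E_n)_x)\big]\to0\,.$$

Hence $\|J_n-\mu\otimes\mu P^n\|\to0$.

Now take $\mu$ as in Lemma 10, and let $0<\eta<\epsilon/2$. Using this convergence twice, we obtain $m,n\ge1$, measures $\mu_1=\mu P^m$ and $\mu_2=\mu_1P^n$, and measurable functions $q,q'$ with values in $[0,1]$, such that

$$\mu(dx)P^m(x,dy)\ge q(x,y)\,\mu(dx)\mu_1(dy),\qquad(\mu\otimes\mu_1)(1-q)\le\eta^2,$$

$$\mu_1(dy)P^n(y,dz)\ge q'(y,z)\,\mu_1(dy)\mu_2(dz),\qquad(\mu_1\otimes\mu_2)(1-q')\le\eta^2.$$

Let $C=\{x\,;\ \mu_1(1-q(x,\cdot))\le\eta\}$ and $D=\{z\,;\ \mu_1(1-q'(\cdot,z))\le\eta\}$. By Markov's inequality, $\mu(C)\ge1-\eta$ and $\mu_2(D)\ge1-\eta$. Since $qq'\ge q+q'-1$, we have $\int q(x,y)q'(y,z)\mu_1(dy)\ge1-2\eta$ on $C\times D$.

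So (10) holds for $C$, with $m+n$ steps and $\nu=(1-2\eta)\mu_2|_D$. Lemma 10 gives

$$\kappa_{n_0+m+n}(S)\ge(\epsilon-\eta)(1-2\eta)(1-\eta),$$

and $\eta$ is arbitrary. ∎

**Remarks.**

(i) Part (a) contains Theorem 12 of [RR]. Under the assumptions of that theorem, $\mathcal X$ is a countable union of small sets, and finite unions of small sets are small (Meyn and Tweedie, 1993, Propositions 5.2.4 and 5.5.5, and Theorem 5.5.7). So (9) holds. The extension is strict even on countable spaces. The chain on $\mathbf Z$ which stays put or moves one step to the right, each with probability $1/2$, satisfies (9) but is not $\phi$-irreducible.

(ii) By Orey's theorem, the assumption of (b) holds for every aperiodic Harris recurrent chain on a countably generated space (Meyn and Tweedie, 1993, Chapter 18). For these chains, whether positive or null, every $(n_0,\epsilon)$-pseudo-small set is therefore small with any constant below $\epsilon$, after sufficiently many steps.

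## REFERENCES

D.J. Aldous, L. Lovász, and P. Winkler (1997), Mixing times for uniformly ergodic Markov chains. Stoch. Proc. Appl. **71**, 165–185.

K.B. Athreya and P. Ney (1978), A new approach to the limit theory of recurrent Markov chains. Trans. Amer. Math. Soc. **245**, 493–501.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin (2015), Disorder, entropy and harmonic functions. Ann. Prob. **43**, 2332–2373.

R.C. Bose and S. Chowla (1962), Theorems in the additive theory of numbers. Comment. Math. Helv. **37**, 141–147.

R.V. Chacon and D.S. Ornstein (1960), A general ergodic theorem. Illinois J. Math. **4**, 153–160.

R. Douc, E. Moulines, P. Priouret, and P. Soulier (2018), Markov Chains. Springer, Cham.

M. Függer, T. Nowak, and K. Winkler (2019), On the radius of nonsplit graphs and information dissemination in dynamic networks. arXiv:1901.06824.

N. Jain and B. Jamison (1967), Contributions to Doeblin's theory of Markov processes. Z. Wahrsch. Verw. Geb. **8**, 19–40.

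V.A. Kaimanovich and A.M. Vershik (1983), Random walks on discrete groups: boundary and entropy. Ann. Prob. **11**, 457–490.

A. Kulik and M. Scheutzow (2015), A coupling approach to Doob's theorem. Rend. Lincei Mat. Appl. **26**, 83–92.

S.P. Meyn and R.L. Tweedie (1993), Markov Chains and Stochastic Stability. Springer-Verlag, London.

D.J. Murdoch and P.J. Green (1998), Exact sampling from a continuous state space. Scand. J. Stat. **25**, 483–502.

S. Oberdörster (2026), Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338.

S. Orey (1971), Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities. Van Nostrand Reinhold, London.

G.O. Roberts and J.S. Rosenthal (1996), Quantitative bounds for convergence rates of continuous time Markov processes. Electronic J. Prob. **1**, Paper no. 9, 1–21.

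G.O. Roberts and J.S. Rosenthal (2001), Small and pseudo-small sets for Markov chains. Stochastic Models **17**, 121–145.

H. Rost (1971), The stopping distributions of a Markov process. Invent. Math. **14**, 1–16.
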